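# Cyclic Staffing with Arbitrary Costs in Randomized Almost-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The general cyclic staffing problem is a covering integer program with circular 1's in columns and arbitrary nonnegative costs and demands. We solve it exactly, by a bounded-error randomized algorithm, in time $N^{O((\log\log N)^2)}L^{O(1)}$. Here $N$ counts rows and columns, and $L$ is the bit length of the largest number. The same bound holds for finding a cheapest perfect matching with a prescribed number of red edges, in any graph with $N$ edges and $L$-bit costs. The algorithm reads the costs one bit at a time. After each bit it rebuilds, from a system of differential equations, a short program for the generating polynomial of the nearly optimal solutions.

## 1. The General Cyclic Staffing Model

A planning cycle has $m$ periods and $n$ available shifts. The cheapest adequate roster solves

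$$\min\ cx\quad\text{s.t.}\quad Ax\ge b,\qquad 0\le x\le u,\qquad x\text{ integer}.\tag{1.1}$$

The vectors $b,c,u$ are nonnegative and integer, and entries of $u$ may be infinite. The 0–1 matrix $A$ has *circular 1's in columns*: each shift occupies a cyclic interval of periods.

If no shift wraps around, (1.1) is a network flow problem (Veinott and Wagner [19]). Bartholdi, Orlin and Ratliff [3] gave polynomial algorithms for two cyclic cases without upper bounds. In one, all costs are equal. In the other, the shifts are *properly compatible*, which roughly means that none lies strictly inside another. Both conditions fail when short, cheap shifts compete with long, expensive ones.

Hochbaum and Levin [12] gave a 2-approximation for general cyclic staffing and tied its complexity to the *exact matching* problem of Papadimitriou and Yannakakis [16]. That problem asks for a perfect matching with a prescribed number of red edges. The randomized methods of [14, 5] find a cheapest such matching in time polynomial in the magnitude of the costs, hence exponential in their length.

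Two recent preprints concern the removal of randomness. Du [7] announces a polynomial algorithm for bipartite graphs, and Goel [10] a subexponential one for all graphs. Neither treats binary costs. El Maalouly, Haslebacher, Taubner and Wulf [9] point out that with binary weights, NP-hardness is unresolved in general graphs even for a parity constraint. We know of no published subexponential algorithm for either problem below.

**Theorem 1.1:** Let $N=m+n$, and let the finite entries of $b,c,u$ have at most $L$ bits. A randomized algorithm solves (1.1), with probability at least $3/4$, in time $N^{O((\log\log N)^2)}L^{O(1)}$.

**Theorem 1.2:** Let a loopless multigraph have at most $N$ vertices and $N$ edges. Give each edge a label in $\{0,\dots,N\}$ and a nonnegative integer cost of at most $L$ bits, and let $k$ be an integer. In time $N^{O((\log\log N)^2)}L^{O(1)}$, a randomized algorithm finds a cheapest perfect matching with label sum $k$, or reports that there is none. It is correct with probability at least $3/4$.

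So neither problem is NP-hard unless all of NP has randomized algorithms with a time bound of this form. We do not reach polynomial time, and the constants are far too large for practice. Section 9 shows that our method needs a further ingredient to become polynomial.

We use the bit scaling of Edmonds and Karp [8]. For flows, dual prices carry information from one bit to the next. Here we carry the entire set of nearly optimal solutions, encoded as a polynomial. The main work, in Sections 4–6, is to keep that encoding short.

Several tools are borrowed. Ranks of derivative matrices are used for lower bounds in [15], and ranks of Hankel matrices for learning in [4]. Kalorkoti [13] limits the influence of outside variables on a small block. Guo, Kumar, Saptharishi and Solomon [11] rebuild a polynomial from a differential equation. Section 5 is a simple instance of the container method [2, 17]. The closest relative of our compression theorem is the algorithm of Aravind et al. [1] for learning one read-once determinant. The polynomials we must learn are limits of long sums of Pfaffians.

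## 2. From Shifts to Matchings

We first treat a flow problem with side equations,

$$\min\ cy\quad\text{s.t.}\quad Dy=\beta,\qquad Wy=\gamma,\qquad 0\le y\le u,\qquad y\text{ integer}.\tag{2.1}$$

All data are finite integers, and $c$ may have either sign. The matrix $D$ is the incidence matrix of a digraph with $\nu$ arcs, loops allowed, so $(Dy)_v$ is inflow minus outflow at $v$. The matrix $W$ has $p$ rows and entries of absolute value at most $\Delta\ge1$.

**Lemma 2.1:** For fixed $p$, problem (2.1) reduces to the problem of Theorem 1.2 with $N=(2\nu\Delta)^{O(1)}$. The reduction takes time polynomial in $\Delta$ and the input length.

*Proof:* Solve the linear relaxation. Cook, Gerards, Schrijver and Tardos [6] show that if the integer program is feasible, then any optimum of the relaxation is within $\nu\Delta^*$, in every coordinate, of an integer optimum. Here $\Delta^*$ is the largest absolute subdeterminant of the constraint matrix. Since $D$ is totally unimodular, expansion along the rows of $W$ gives $\Delta^*\le(\nu\Delta)^p$.

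Restrict $y$ to this box, translate the lower bounds to zero, and split each arc into parallel arcs of capacity one. Suppose there are now $\nu'$ arcs. If some $|\gamma_i|>\nu'\Delta$, the problem is infeasible. Otherwise, add the side equations with multipliers $(2\nu'\Delta+1)^{i-1}$. This yields one equivalent equation, whose coefficients we call labels.

Build a bipartite multigraph. On one side put a vertex for each arc. On the other put $q_v=\operatorname{outdeg}(v)+\beta_v$ copies of each node $v$. Feasibility requires $q_v\ge0$ and $\sum q_v=\nu'$. Join each arc to all copies of its head by edges bearing its cost and label. Join it to all copies of its tail by edges of cost and label zero.

Read an edge of the first kind as "used" and one of the second kind as "unused." Node $v$ then receives $\operatorname{outdeg}(v)+(Dy)_v$ arcs. Thus perfect matchings represent exactly the 0–1 solutions of $Dy=\beta$, with the same cost and label sum. Every perfect matching has $\nu'$ edges, so we may add constants to make all costs and labels nonnegative. Q.E.D.

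**Observation 2.2:** Theorem 1.2 implies Theorem 1.1.

Indeed, we may assume $u_j\le\max_i b_i$. Add surplus variables, each at most $n\max_i b_i$, to obtain $[A,-I]y=b$. Subtract from each equation its cyclic predecessor. Every column becomes zero or has exactly one $+1$ and one $-1$. These differences, together with one original equation, are equivalent to the original system. This is (2.1) with $p=\Delta=1$.

The notation of (1.1) is not needed again until Section 10.

## 3. Thin Polynomials

Let $F$ be a large finite field of characteristic two, and put $K=F(x_1,\dots,x_n)$. For $Z\subseteq[n]$, let $\partial_Z$ differentiate once in each variable of $Z$. For multilinear $f\in F[x]$, write $f_Z=\partial_Zf$. Then $\partial_T\partial_Af$ equals $f_{T\cup A}$ if $T$ and $A$ are disjoint, and is zero otherwise.

Logarithms are to base two. We write $\binom b{\le j}=\sum_{i\le j}\binom bi$, which is at most $(3b/j)^j$ for $1\le j\le b$.

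For $B\subseteq[n]$ and $j\ge0$, define the matrix

$$H(f;B,j)=(\partial_T\partial_Af),\qquad\text{rows }T\subseteq[n],\ |T|\le j,\qquad\text{columns }A\subseteq B.$$

Call the multilinear polynomial $f$ *$s$-thin* if, for all $B$ and $j$,

$$\operatorname{rank}_K H(f;B,j)\le s\binom{2|B|}{\le 2j}.\tag{3.1}$$

The right side does not depend on $n$. When $j$ is a small fraction of $|B|$, it also grows much more slowly than the number of columns.

**Lemma 3.1:** For a loopless multigraph with edge set $[n]$, the polynomial $\Phi=\sum_M\prod_{e\in M}x_e$, summed over perfect matchings, is 1-thin.

*Proof:* The argument is a form of Wick's formula. Assume $\Phi\ne0$. Let $X_{uv}$ be the sum of the variables of the edges joining $u$ and $v$. In characteristic two, $\Phi$ is the Pfaffian of $X$. Hence $\det X=\Phi^2$, and $X$ is invertible.

Work in the commutative algebra $\Lambda=K[\xi_v:v\in V]/(\xi_v^2:v\in V)$, where $V$ is the vertex set. Put $\xi_e=\xi_u\xi_v$ for $e=uv$, and set

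$$\xi_T=\prod_{e\in T}\xi_e,\qquad\Omega=\prod_e(1+x_e\xi_e).$$

Let $\langle\eta\rangle$ be the coefficient of $\prod_v\xi_v$ in $\Omega\eta$. Then $\partial_T\partial_A\Phi=\langle\xi_T\xi_A\rangle$.

In characteristic two, the operators $\delta_v=\partial/\partial\xi_v$ are well-defined derivations of $\Lambda$. They commute and have square zero. Also $\delta_v\Omega=(\sum_uX_{vu}\xi_u)\Omega$. The top coefficient of $\delta_v(\Omega\eta)$ is zero, so $\sum_uX_{vu}\langle\xi_u\eta\rangle=\langle\delta_v\eta\rangle$. Therefore

$$\langle\xi_u\eta\rangle=\sum_v(X^{-1})_{uv}\langle\delta_v\eta\rangle.\tag{3.2}$$

Let $V_B$ be the set of ends of the edges in $B$, and let $\Lambda_B$ be the subalgebra generated by the $\xi_v$ with $v\in V_B$. Let $\mathcal W_i$ be the span of the functionals $\eta\mapsto\langle\delta_I\eta\rangle$ on $\Lambda_B$, where $I\subseteq V_B$, $|I|\le i$ and $\delta_I=\prod_{v\in I}\delta_v$.

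We claim that $\eta\mapsto\langle\tau\eta\rangle$ lies in $\mathcal W_i$ for every monomial $\tau$ of degree $i$. This is clear for $i=0$. For $\tau=\xi_u\tau'$, equation (3.2) gives

$$\langle\tau\eta\rangle=\sum_v(X^{-1})_{uv}\bigl(\langle(\delta_v\tau')\eta\rangle+\langle\tau'\delta_v\eta\rangle\bigr).$$

The first term in parentheses lies in $\mathcal W_i$ by induction. The second vanishes unless $v\in V_B$. In that case it is a member of $\mathcal W_{i-1}$ composed with $\delta_v$, so it too lies in $\mathcal W_i$.

Every row of $H(\Phi;B,j)$ thus lists the values of a member of $\mathcal W_{2j}$ at the elements $\xi_A$. That space has dimension at most $\binom{2|B|}{\le2j}$. Q.E.D.

Given nonnegative integer weights $w$, the term with variable set $Z$ has weight $w(Z)=\sum_{e\in Z}w_e$. Let $f^{[q]}$ be the sum of the terms of $f$ of weight $q$.

**Lemma 3.2:** If $f$ is $s$-thin and has no term of weight below $\mu$, then $f^{[\mu+i]}$ is $(i+1)s$-thin for each $i\ge0$.

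*Proof:* Let $H(f;B,j)$ have rank $r$. Substitute $t^{w_e}x_e$ for $x_e$, multiply row $T$ by $t^{w(T)}$, and multiply column $A$ by $t^{w(A)-\mu}$. The result is

$$\sum_{i\ge0}t^iH(f^{[\mu+i]};B,j).$$

This matrix has rank at most $r$ and has entries in the principal ideal domain $K[t]$. So it factors over $K[t]$ as a product with inner dimension at most $r$. Its coefficient of $t^i$ is then a sum of $i+1$ matrices of rank at most $r$. Q.E.D.

The size of the weights plays no part in Lemma 3.2. Only the distance $i$ from the bottom matters.

## 4. Rules for Derivatives

Throughout Sections 4–6, $f$ is an $s$-thin polynomial given by an evaluation oracle. Put

$$S=\max(n,s,16),\qquad\sigma=\lceil\log S\rceil,\qquad d=3000\sigma.$$

A *step* is a bit operation, a field operation or an oracle call. For $a\in F^n$ we have $f_Z(a)=\sum_{Y\subseteq Z}f(a+\mathbf 1_Y)$, where $\mathbf 1_Y$ is the incidence vector of $Y$. Thus a derivative of order at most $d$ can be evaluated in $S^{O(1)}$ steps.

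Order the subsets of $[n]$ by the value of

$$\pi(Z)=\sum_{e\in Z}(2^{n+1}+2^e).$$

This is a total order, written $\prec$, in which smaller sets come first.

The *window* $(U,B,j,j')$ is the submatrix of $H(f;B,j)$ on the rows $T\subseteq U$ and the columns with $|A|\le j'$. Rows and columns are listed in the order $\prec$. A row is *new* if it is not a $K$-linear combination of earlier rows of the window, and likewise for columns. The number of new rows, and of new columns, equals the rank.

Call $a\in F^n$ *generic* if every upper left corner of every window keeps its rank when evaluated at $a$.

**Observation 4.1:** A uniformly random point fails to be generic with probability at most $2^{8n}/|F|$.

There are at most $(n+1)^22^{4n}$ corners, and the rank of each is witnessed by a minor of degree at most $n2^n$. A nonzero polynomial of degree $g$ vanishes at a random point with probability at most $g/|F|$ [18]. The observation follows.

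Fix a generic $a$. We can then recognize new rows and columns by elimination at $a$.

A *circuit* will mean a straight-line program using field constants and $+,\times,\div$, whose inputs are derivatives $f_Q$. We require every divisor to be nonzero at $a$. Each gate therefore computes a rational function defined at $a$. A *rule for $Z$* is a circuit that computes $f_Z$, identically in $x$, from inputs $f_Q$ with $Q\prec Z$. For example, $f=\prod_e(1+x_e)$ obeys the rule $f_{\{1,2\}}=f_{\{1\}}f_{\{2\}}/f_\emptyset$.

**Lemma 4.2:** Suppose that neither row $T$ nor column $A$ of a window is new, and that $T\cap A=\emptyset$. From the window evaluated at $a$, we can construct a rule for $T\cup A$ in time polynomial in the size of the window.

*Proof:* Write the corner ending at $(T,A)$ as

$$\begin{pmatrix}H'&c\\ \rho&f_{T\cup A}\end{pmatrix}.$$

By hypothesis there are vectors $\lambda,\mu$ with $(\rho,f_{T\cup A})=\lambda(H',c)$ and $c=H'\mu$.

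Choose a largest submatrix $H'_{IJ}$ that is nonsingular at $a$. By genericity its order is the rank of $H'$, so $H'=H'_{*J}(H'_{IJ})^{-1}H'_{I*}$. It follows that

$$f_{T\cup A}=\lambda H'\mu=\rho_J(H'_{IJ})^{-1}c_I,$$

where the right side is zero if $H'$ has rank zero.

Every entry on the right is zero or has the form $f_{T'\cup A'}$ with $\pi(T')+\pi(A')<\pi(T)+\pi(A)$. Gaussian elimination, with pivots chosen to be nonzero at $a$, turns the formula into a rule. Q.E.D.

**Lemma 4.3:** Let a circuit of size $C$ compute $f_Z$ from inputs $f_Q$, $Q\in\mathcal Q$, and let $Y$ be disjoint from $Z$. We can turn it into a circuit of size $O(3^{|Y|}C)$ computing $f_{Z\cup Y}$ from inputs

$$f_{Q\cup Y'},\qquad Q\in\mathcal Q,\quad Y'\subseteq Y\setminus Q.$$

In particular, a rule for $Z$ yields a rule for $Z\cup Y$.

*Proof:* For each gate $g$, compute all $\partial_{Y'}g$ with $Y'\subseteq Y$. Sums are immediate, and products follow the Leibniz formula. For $g=g_1/g_2$, apply that formula to $gg_2=g_1$ and solve for the derivatives of $g$ in increasing order. The only divisor needed is $g_2$.

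For the last assertion, $Q\prec Z$ implies $\pi(Q\cup Y')<\pi(Z)+\pi(Y)$. Q.E.D.

We call this *differentiating the circuit by $Y$*. For $|Y|\le d$ it multiplies the size by $S^{O(1)}$.

**Lemma 4.4:** A rule for any set $Z$ of size $d$ can be constructed in $S^{O(1)}$ steps.

*Proof:* Split $Z$ into $B$ of size $12\sigma$ and $U$ of size $2988\sigma$. By (3.1), the window $(U,B,\sigma,12\sigma)$ has rank at most

$$2^\sigma\binom{24\sigma}{\le2\sigma}\le2^\sigma36^{2\sigma}=2592^\sigma.$$

It has $4096^\sigma$ columns and at least $\binom{2988\sigma}\sigma\ge2988^\sigma$ rows, and at most $2^d$ entries. Hence some row $T$ and some column $A$ are not new. Apply Lemma 4.2, and differentiate the rule by $Z\setminus(T\cup A)$. Q.E.D.

There may still be $n^{\Theta(\log S)}$ derivatives of lower order. We next find rules for nearly all of them.

## 5. Few Derivatives Escape

Put $u_0=(64\sigma)^{32}$. For a set $U\subseteq[n]$ of size $u>u_0$, define

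$$j=\left\lceil\frac{4\log S}{\log u}\right\rceil,\qquad\kappa=9j,\qquad\theta=u^{35/36}.$$

Then $1\le j\le\sigma$ and $S^4\le u^j\le S^5$. Tuples in this section have distinct entries.

**Lemma 5.1:** In $S^{O(1)}$ steps we can mark fewer than $\theta^\kappa$ of the $\kappa$-tuples from $U$ as *exceptional*, and construct a rule for the underlying set of every other $\kappa$-tuple.

*Proof:* Partition $U$ into at most $2u^{7/8}$ blocks, each of size at most $2u^{1/8}$. Given a tuple, let $T$ be the set of its first $j$ entries and $A$ the set of its last $8j$. Let $B$ be the union of the blocks meeting $A$.

Since $|B|\le16ju^{1/8}$ and $S\le u^{j/4}$, the window $(U,B,j,8j)$ has rank at most

$$S(48u^{1/8})^{2j}\le2^{12j}u^{j/2}=:r.$$

Mark the tuple if $T$ or $A$ is new in this window. Otherwise Lemma 4.2 supplies a rule. The number of tuples and the size of each window are $S^{O(1)}$.

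To specify a tuple with $T$ new, choose its last $8j$ entries, a new row, and an order on that row. There are at most $u^{8j}\,r\,j!$ choices.

To specify one with $A$ new, choose its first $j$ entries, the set $B$, a new column, and an order on that column. There are at most $u^j(2u^{7/8})^{8j}\,r\,(8j)!$ choices.

The total is at most

$$2ru^{8j}(16j)^{8j}\le(2^{45}\sigma^8)^ju^{17j/2}<u^{35j/4}=\theta^\kappa,$$

because $u^{1/4}>2^{48}\sigma^8$. Q.E.D.

**Lemma 5.2:** In $S^{O(\log\log S)}$ steps we can list a family $\mathcal P$ of sets of size less than $d$, including all sets of size at most one, with the following property. For any $Z\notin\mathcal P$ with $|Z|\le d$, a rule can be constructed in $S^{O(\log\log S)}$ steps.

*Proof:* Consider $U$ as in Lemma 5.1. Call a tuple $z$ from $U$ of length $i\le\kappa$ *light* if fewer than $\theta^{\kappa-i}$ exceptional tuples begin with $z$. The empty tuple is light, and a light $\kappa$-tuple is not exceptional. For a light $z$ of length $i<\kappa$, put

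$$U_z=\{e\in U\setminus z:\ (z,e)\text{ is not light}\}.$$

Counting the exceptional tuples that begin with $z$ gives $|U_z|\theta^{\kappa-i-1}<\theta^{\kappa-i}$. Hence

$$|U_z|<|U|^{35/36}.\tag{5.1}$$

Build a tree of pairs $(I,U)$ with root $(\emptyset,[n])$. A pair is a leaf if $|U|\le u_0$. Otherwise it has a child $(I\cup z,U_z)$ for every light tuple $z$ from $U$ of length less than $\kappa$. A node has at most $|U|^\kappa\le S^{45}$ children, and by (5.1) the depth is $O(\log\log S)$.

For every leaf $(I,U)$, put into $\mathcal P$ all sets $Z$ with $I\subseteq Z\subseteq I\cup U$ and $|Z|<d$. Add the sets of size at most one. Each leaf contributes at most $(u_0+1)^d=S^{O(\log\log S)}$ sets, so the listing takes the stated time.

Now let $Z\notin\mathcal P$. If $|Z|=d$, use Lemma 4.4. If $|Z|<d$, descend from the root while maintaining $I\subseteq Z\subseteq I\cup U$. At an inner node, grow a light tuple $z$ from elements of $Z\cap U$ for as long as possible.

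- If $z$ reaches length $\kappa$, its underlying set has a rule. Lemma 4.3 extends this to a rule for $Z$.
- Otherwise every remaining element of $Z\cap U$ lies in $U_z$. Move to the child $(I\cup z,U_z)$.

Reaching a leaf would imply $Z\in\mathcal P$, so the first case must occur. Q.E.D.

## 6. Discarding the Oracle

Repeated use of rules expresses every derivative of order at most $d$ through those indexed by $\mathcal P$. Done carelessly, this could pass through all sets of size at most $d$. We avoid that by reducing half of a set at a time.

**Lemma 6.1:** For $|Z|\le d$, we can construct in $S^{O((\log\log S)^2)}$ steps a circuit for $f_Z$ whose inputs are $f_P$ with $P\in\mathcal P$ and $P\preceq Z$.

*Proof:* Call such a circuit *reduced*. Choose $E=S^{O(\log\log S)}$ to bound $|\mathcal P|$, $3^d$, and the cost of constructing a rule in Lemma 5.2. Let $C(\ell)$ bound the cost of constructing a reduced circuit for any set of size at most $\min(\ell,d)$. Sets of size at most one lie in $\mathcal P$, so $C(1)\le E^{O(1)}$. We prove

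$$C(2\ell)\le E^{O(1)}C(\ell).\tag{6.1}$$

Applying this $\lceil\log d\rceil=O(\log\log S)$ times gives the lemma.

Define

$$\mathcal P_2=\{Q\cup P':\ P,Q\in\mathcal P,\ P'\subseteq P\setminus Q\}.$$

This family has at most $E^3$ members. Let $|Z|\le\min(2\ell,d)$.

*Reduction to $\mathcal P_2$.* Split $Z$ into disjoint parts $Z_1,Z_2$ of size at most $\ell$. Differentiate a reduced circuit for $f_{Z_1}$ by $Z_2$. The result computes $f_Z$ from at most $E^2$ inputs

$$f_{P\cup Y},\qquad P\in\mathcal P,\quad P\preceq Z_1,\quad Y\subseteq Z_2\setminus P.$$

Compute each of these by differentiating a reduced circuit for $f_Y$ by $P$. The new inputs are $f_{Q\cup P'}$ with $Q\in\mathcal P$, $Q\preceq Y$ and $P'\subseteq P\setminus Q$. They satisfy

$$\pi(Q\cup P')\le\pi(Y)+\pi(P)\le\pi(Z).$$

At cost $E^{O(1)}C(\ell)$ we thus obtain a circuit $R(Z)$ for $f_Z$. Its inputs are indexed by members of $\mathcal P_2$ that come no later than $Z$.

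*Reduction to $\mathcal P$.* Take the sets $W\in\mathcal P_2$ with $W\preceq Z$ in increasing order, and compute each $f_W$ once. If $W\in\mathcal P$, it is an input. Otherwise $|W|\le|Z|\le d$, so Lemma 5.2 gives a rule for $W$.

That rule has at most $E$ inputs $f_{W'}$, each with $W'\prec W$ and hence $|W'|\le|Z|$. Supply each of them by $R(W')$. The inputs of $R(W')$ are indexed by members of $\mathcal P_2$ strictly before $W$, so they have already been computed.

Finish with $R(Z)$. We have used at most $E^3$ rules and $E^4+1$ circuits $R(\cdot)$. This proves (6.1). Q.E.D.

**Theorem 6.2 (compression):** Given $s$, an oracle for an $s$-thin polynomial $f$, and a generic point $a$, we can construct in $S^{O((\log\log S)^2)}$ steps a program that evaluates $f$ at every point of $F^n$. The program takes $S^{O((\log\log S)^2)}$ steps and makes no oracle calls.

*Proof:* Store $a$ and the values $f_P(a)$ for $P\in\mathcal P$. Also store a reduced circuit for $f_{P\cup\{e\}}$, for every $P\in\mathcal P$ and $e\notin P$.

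To evaluate at $b$, work in the ring $F[z]/(z^{n+1})$. Let $p^0=a$, and obtain $p^e$ from $p^{e-1}$ by adding $z(b_e-a_e)$ to coordinate $e$. Every $p^e$ is congruent to $a$ modulo $z$. So every divisor in the stored circuits becomes a unit at $p^e$, and the circuits remain valid there.

Suppose we know $f_P(p^{e-1})$ for all $P\in\mathcal P$. If $e\in P$, the value does not change at $p^e$. If $e\notin P$, multilinearity gives

$$f_P(p^e)=f_P(p^{e-1})+z(b_e-a_e)\,f_{P\cup\{e\}}(p^{e-1}),$$

and a stored circuit supplies the last factor.

After $n$ rounds, the entry for $P=\emptyset$ is $f(a+z(b-a))$ modulo $z^{n+1}$. This polynomial has degree at most $n$, so we know it exactly. The sum of its coefficients is $f(b)$. Q.E.D.

## 7. The Scaling Procedure

Return to Theorem 1.2, with edge set $[n]$. We may assume $n\ge1$ and $0\le k\le N^2$. Let

$$f=\sum_M\prod_{e\in M}x_e,$$

summed over the perfect matchings of label sum $k$. Apply Lemma 3.2 to $\Phi$, with the labels as weights and $\mu=0$. It shows that $f$ is $(k+1)$-thin.

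We can evaluate $f$ with $N^{O(1)}$ field operations and square roots. If the labels are $r_e$, then $f$ is the coefficient of $y^k$ in $\Phi(y^{r_1}x_1,\dots,y^{r_n}x_n)$, which we obtain by interpolation. Each value of $\Phi$ is the unique square root of $\det X$.

Replace the costs $c_e$ by

$$w_e=2^nc_e+2^{e-1}.$$

A term of least $w$-weight is an optimal matching, and the last $n$ bits of its weight list its edges. It therefore suffices to find the least weight of a term of $f$.

Put $L'=L+n$. For $0\le h\le L'$, let $w^h=\lfloor w/2^{L'-h}\rfloor$. Then $w^0=0$ and $w^{h+1}=2w^h+\beta^h$ for a 0–1 vector $\beta^h$.

Assume $f\ne0$, and let $\mu_h$ be the least $w^h$-weight of its terms. For $0\le i\le n$, let $g_{h,i}$ be the sum of the terms of $f$ of $w^h$-weight $\mu_h+i$. Lemma 3.2, applied directly to $f$, gives the following.

**Observation 7.1:** Every $g_{h,i}$ is $(n+1)(k+1)$-thin, regardless of $h$.

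Define polynomials $G_{h,q}$ by

$$\sum_{q=0}^{3n}t^qG_{h,q}(x)=\sum_{i=0}^nt^{2i}g_{h,i}(t^{\beta^h_1}x_1,\dots,t^{\beta^h_n}x_n).\tag{7.1}$$

**Lemma 7.2:** Let $\delta$ be the least $q$ with $G_{h,q}\ne0$. Then $\delta\le n$ and

$$\mu_{h+1}=2\mu_h+\delta,\qquad g_{h+1,i}=G_{h,\delta+i}\quad(0\le i\le n).$$

*Proof:* A term with variable set $Z$ and $w^h$-weight $\mu_h+i$ has $w^{h+1}$-weight $2\mu_h+2i+\beta^h(Z)$, where $0\le\beta^h(Z)\le n$. For $q\le2n$, every term of new weight $2\mu_h+q$ therefore has $i\le n$. So $G_{h,q}$ is exactly the sum of those terms. The terms with $i=0$ show that $\delta\le n$. Hence all the indices $\delta,\dots,\delta+n$ are at most $2n$. Q.E.D.

The procedure follows.

**Step 0: Test feasibility.** Evaluate $f$ at a random point. If the value is zero, report infeasibility. Otherwise set $\mu_0=0$, $g_{0,0}=f$, and $g_{0,i}=0$ for $i>0$.

**Step 1: Read the bits.** For $h=0,\dots,L'-1$, do the following.

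- A. From the programs for the $g_{h,i}$, obtain oracles for the $G_{h,q}$ by interpolating (7.1) at $3n+1$ values of $t$.
- B. At a random point, find the least $\delta$ for which $G_{h,\delta}$ is nonzero. Set $\mu_{h+1}=2\mu_h+\delta$.
- C. For $0\le i\le n$, apply Theorem 6.2 to $G_{h,\delta+i}$, with a random base point and $s=(n+1)(k+1)$. Keep the result as the program for $g_{h+1,i}$. Then discard the old programs.

**Step 2: Recover the matching.** Read its edges from the last $n$ bits of $\mu_{L'}$, and check that it is feasible.

## 8. Time and Probability of Error

The procedure draws at most $1+L'(n+2)$ random points. The polynomials they are meant to serve are determined by the input alone. By Observation 4.1 and [18], each point fails in its purpose with probability at most $2^{8n}/|F|$. Choose

$$|F|\ge4\cdot2^{8n}\bigl(1+L'(n+2)\bigr)(N^2+1).$$

Then $F$ has enough elements for all the interpolations, and with probability at least $3/4$ no point fails. In that event, Lemma 7.2 and Theorem 6.2 show by induction that every program and every $\mu_h$ is correct.

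We may take $F$ with elements of $O(N+\log L)$ bits. Constructing $F$, and computing in it (square roots included), takes polynomial time.

In every compression, $S=N^{O(1)}$. By Theorem 6.2, the running time of a stored program does not depend on the oracle from which it was built. So every stored program runs in $N^{O((\log\log N)^2)}$ steps, at every stage $h$. One pass of Step 1 calls such programs $N^{O((\log\log N)^2)}$ times, and there are $L+n$ passes. We halt any unlucky run that exceeds the resulting bound or attempts an illegal operation.

This proves Theorem 1.2 and, by Observation 2.2, Theorem 1.1. Repeating the procedure $t$ times and keeping the cheapest feasible output reduces the error probability to at most $4^{-t}$.

## 9. What Thinness Cannot Do

A polynomial bound in Theorem 6.2 would make the whole procedure polynomial. No such bound follows from (3.1) alone.

**Lemma 9.1:** For infinitely many $n$, there is a linear space of $n^{O(1)}$-thin polynomials in $n$ variables whose dimension is $n^{\Omega(\log\log n)}$.

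*Proof:* Let $h\ge1$, $\ell=2^h$ and $\lambda=4^h$. For $1\le i\le h$, take a Reed–Solomon code of length $\ell$ and dimension $2^i$ over the field with $2^{\lambda/2^i}$ elements. It has $2^\lambda$ words, and any $2^i$ positions determine a word.

Introduce a variable for each position together with one symbol from each of the $h$ alphabets. Then $2^{\lambda/2}\le n\le\ell2^\lambda$. Choosing one word from each code selects a variable at each position, and hence a monomial. These $2^{\lambda h}=n^{\Omega(\log\log n)}$ monomials are distinct. Let $f$ lie in their span.

The case $j=0$ of (3.1) is trivial, so let $j\ge1$. The matrix $H(f;B,j)$ has $\binom{|B|}{\le2j}$ columns with $|A|\le2j$. Suppose row $T$ has a nonzero entry in some other column $A$. Then $T\cup A$ lies within one of our monomials.

Any $2j$ elements of $A$ determine the words of the codes with $2^i\le2j$. Given those, $T$ is determined by its positions and by its symbols in the remaining alphabets. There are at most $2^\ell$ choices of positions and at most $(2^{\lambda/j})^j$ choices of symbols. Hence the rank is at most $(1+2^{\ell+\lambda})\binom{|B|}{\le2j}$. Q.E.D.

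By counting, any scheme for describing all $n^{O(1)}$-thin polynomials needs $n^{\Omega(\log\log n)}$ field elements for some of them. The exponent in Theorem 6.2 is therefore within a factor $O(\log\log S)$ of the best possible. This is not a lower bound for staffing, and whether (1.1) has a polynomial algorithm remains open.

## 10. Applications

### A. *Mixed Shifts with Workforce Quotas*

Suppose full-time, part-time and overtime shifts have unrelated prices and finite availabilities. Management may also fix the total workforce, or limit the part-time staff to a third of it. More generally, add to (1.1) a fixed number of linear equations or inequalities whose integer coefficients have magnitude $N^{O(1)}$. Their right sides may be arbitrary $L$-bit integers.

Each added constraint becomes a row of $W$ in (2.1), and its slack variable, if any, becomes a loop. Lemma 2.1 and Theorem 1.2 then give the time bound and success probability of Theorem 1.1.

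### B. *Admitting Calls on a Ring*

Calls request fixed paths in a ring network. Each call uses one unit of capacity on its links and earns a given integer profit. Choosing a most profitable set of calls is the problem

$$\max\{cx:\ Ax\le b,\ x\in\{0,1\}^n\},$$

where $A$ has circular 1's in columns. Differencing the rows of $[A,I]$ gives (2.1) with $p=\Delta=1$. The guarantee of Theorem 1.1 therefore holds here too, for arbitrary binary profits and link capacities.
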